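# On the convergence of the constrained Newton method for the non-parametric maximum likelihood estimate of a mixing distribution

Claude

*Autonomous unpublished manuscript*

**Summary.** A short, elementary proof is given of the theorem of Wang (2007) that the log-likelihood values produced by the constrained Newton method increase to the maximum. As in the original proof, each iteration is taken to find a global maximizer of the gradient function and to solve its least squares subproblem exactly. The argument makes two substitutions in the optimality condition of that subproblem, and needs no curvature bound or Taylor remainder. It also shows that a step halving Armijo search halves at most once, and it gives an explicit bound of order $1/s$ on the log-likelihood error after $s$ iterations.

*Keywords*: Armijo rule; Constrained Newton method; Gradient function; Least squares projection; Mixture models

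## 1. Introduction

This paper concerns maximum likelihood computation for the mixture density

$$f(x;G)=\int_\Omega f(x;\theta)\,\mathrm dG(\theta),$$

in which the component densities $f(x;\theta)$ are known and the mixing distribution $G$ is not. For observations $x_1,\dots,x_n$, write

$$l(G)=\sum_{i=1}^n\log f(x_i;G),\qquad l^*=\sup_G l(G),$$

the supremum being over all distributions on $\Omega$. A distribution $\hat G$ with $l(\hat G)=l^*$ is a non-parametric maximum likelihood estimate (NPMLE); see Lindsay (1995).

Methods for finding $\hat G$ include the vertex direction method (Wynn, 1970; Fedorov, 1972) and the quadratic method of Atwood (1976). Wang (2007) developed the latter into the constrained Newton method with multiple new support points (CNM). His theorem 1 states that, for bounded component densities, every CNM sequence $\{G_s\}$ satisfies $l(G_s)\to l(\hat G)$ monotonically. His proof bounds the curvature of $l$ uniformly over a level set, uses that bound to limit the number of back-tracking steps, and uses it again to reach a contradiction. We know of no later simplification of this proof.

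The closest later work relies on self-concordance. Tran-Dinh *et al.* (2015) and Liu *et al.* (2022) analysed proximal and projected Newton methods, and Wang *et al.* (2021) analysed a cubically regularized Newton method for mixing proportions. Their subproblems are posed over one fixed, finite-dimensional feasible set, whereas the support in CNM keeps changing. Zhao and Freund (2023), extending Khachiyan (1996), analysed the vertex direction method without a uniform curvature bound, by controlling the length of a vertex direction through the directional derivative along it. We use an elementary form of their idea.

The proof given here rests on the non-negativity of density ratios, which is used twice. It makes the length of the Newton step control the maximum of the gradient function. It also ensures that a half step leaves every fitted density value at least half of what it was, which settles the line search. No result from the works above is assumed.

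Vectors are written in bold, $\mathbf 1$ and $\mathbf 2$ have all entries equal to 1 and 2 respectively, $\|\cdot\|$ is the Euclidean norm and $\delta_\theta$ is the point mass at $\theta$. Sections 2 and 3 describe the algorithm. Section 4 contains the whole proof, and Section 5 compares it with the original.

## 2. Computing mixing proportions

Let $G$ have finite support and $l(G)>-\infty$. For any distribution $H$, define the vector $\mathbf w(H)$ of density ratios by

$$w_i(H)=\frac{f(x_i;H)}{f(x_i;G)}\geqslant 0,\qquad i=1,\dots,n.$$

It is affine in $H$, with $\mathbf w(G)=\mathbf 1$ and $l(H)-l(G)=\sum_i\log w_i(H)$.

Let $\Theta\subset\Omega$ be a finite set that contains the support of $G$. The second-order approximation of $\log w$ at $w=1$ is $\frac12-\frac12(w-2)^2$. A *constrained Newton step on* $\Theta$ accordingly takes any solution $\tilde G$ of

$$\min_H\|\mathbf w(H)-\mathbf 2\|^2,\qquad H\text{ a distribution on }\Theta. \tag{1}$$

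Put

$$\mathbf u=\mathbf w(\tilde G)-\mathbf 1 .$$

For fixed $0<\alpha<\frac12$ and $0<\sigma<1$, the step returns $(1-t)G+t\tilde G$, where $t$ is the first of $1,\sigma,\sigma^2,\dots$ to satisfy the Armijo rule

$$l\{(1-t)G+t\tilde G\}-l(G)\geqslant\alpha t\,\mathbf 1^{\mathrm T}\mathbf u. \tag{2}$$

Problem (1) and rule (2) are expressions (11) and (13) of Wang (2007), in whose notation $\mathbf w(H)=\mathbf S\boldsymbol\pi'$ and $\mathbf u=\mathbf S\boldsymbol\eta$. As in his convergence analysis, problem (1) is solved exactly.

## 3. Non-parametric maximum likelihood estimate computation

New support points are selected by the gradient function $d(\theta;G)=d(\delta_\theta;G)$, where

$$d(H;G)=\mathbf 1^{\mathrm T}\mathbf w(H)-n .$$

By linearity, $d(H;G)=\int d(\theta;G)\,\mathrm dH(\theta)$. Since $d(G;G)=0$, the supremum of the gradient function is non-negative.

*Algorithm 1* (Wang, 2007). Take $G_0$ with finite support and $l(G_0)>-\infty$. For $s=0,1,\dots$, proceed as follows.

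*Step 1*: choose a finite subset of $\Omega$ that contains a global maximizer $\theta_s^*$ of $d(\theta;G_s)$. Put $d_s=d(\theta_s^*;G_s)$, and stop if $d_s=0$.

*Step 2*: let $\Theta_s$ be the union of this subset and the support of $G_s$. Make one constrained Newton step on $\Theta_s$ from $G_s$.

*Step 3*: call the result $G_{s+1}$, dropping any points of zero mass.

If the algorithm stops, we continue the sequence with its last value.

CNM is the case in which step 1 chooses all the local maximizers. That these include a global maximizer is how Wang (2007) reads this step, in the sentence that follows the choice of $\tau$ in his proof. Section 5.2 shows that the theorem requires this reading. Choosing $\theta_s^*$ alone gives his algorithm CN1.

## 4. Convergence

The two lemmas concern one iteration, with $G=G_s$, $\Theta=\Theta_s$ and $l(G)>-\infty$.

*Lemma 1.* The vector $\mathbf u$ satisfies

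$$\|\mathbf u\|^2\leqslant\mathbf 1^{\mathrm T}\mathbf u\qquad\text{and}\qquad\frac{d_s}{n+d_s}\leqslant\|\mathbf u\| .$$

*Proof.* The vectors $\mathbf w(H)$, for $H$ on $\Theta$, form a convex set whose nearest point to $\mathbf 2$ is $\mathbf 1+\mathbf u$. The first-order condition for this is $(\mathbf 1-\mathbf u)^{\mathrm T}\{\mathbf w(H)-\mathbf 1-\mathbf u\}\leqslant0$, which expands to

$$d(H;G)+\|\mathbf u\|^2\leqslant\mathbf u^{\mathrm T}\mathbf w(H). \tag{3}$$

Taking $H=G$ gives the first inequality. For $H=\delta_{\theta_s^*}$, the entries of $\mathbf w(H)$ are non-negative and sum to $n+d_s$. As every $u_i\leqslant\|\mathbf u\|$, inequality (3) gives $d_s\leqslant\|\mathbf u\|(n+d_s)$. □

*Lemma 2.* Rule (2) holds whenever $0<t\leqslant\frac12$. Hence the search ends, with $t>\sigma/2$.

*Proof.* For $z\geqslant-\frac12$ we have $\log(1+z)\geqslant z-z^2$, because the difference vanishes at 0 and has derivative $z(1+2z)/(1+z)$. Since $u_i\geqslant-1$, this applies to $z=tu_i$. By lemma 1,

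$$l\{(1-t)G+t\tilde G\}-l(G)=\sum_{i=1}^n\log(1+tu_i)\geqslant t\,\mathbf 1^{\mathrm T}\mathbf u-t^2\|\mathbf u\|^2\geqslant t(1-t)\,\mathbf 1^{\mathrm T}\mathbf u\geqslant\alpha t\,\mathbf 1^{\mathrm T}\mathbf u .$$

The accepted $t$ is either 1 or $\sigma$ times a rejected value, and rejected values exceed $\frac12$. □

*Theorem 1.* Every sequence $\{G_s\}$ generated by algorithm 1 satisfies

$$l(G_{s+1})-l(G_s)\geqslant\frac{\alpha\sigma}{2}\left(\frac{d_s}{n+d_s}\right)^2. \tag{4}$$

Moreover, $d_s\to0$ and $l(G_s)\to l^*$ monotonically. In particular, $l(G_s)\to l(\hat G)$ for any NPMLE $\hat G$.

*Proof.* By rule (2) and lemma 2, an iteration gains at least $\frac12\alpha\sigma\,\mathbf 1^{\mathrm T}\mathbf u$. Lemma 1 then gives inequality (4), which also keeps $l(G_{s+1})>-\infty$. After a stop, both sides of (4) are 0.

For any distribution $H$ on $\Omega$, the inequality $\log w\leqslant w-1$ gives $l(H)-l(G_s)\leqslant d(H;G_s)\leqslant d_s$. Thus

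$$0\leqslant l^*-l(G_s)\leqslant d_s. \tag{5}$$

The non-decreasing sequence $l(G_s)$ is therefore bounded by $l(G_0)+d_0$, so its increments tend to 0. Now $d_s\to0$ by (4), and $l(G_s)\to l^*$ by (5). □

This proves Wang's theorem. The same inequalities also give a rate.

*Corollary 1.* For algorithm 1, the error $\Delta_s=l^*-l(G_s)$ satisfies

$$\Delta_s\leqslant\frac{2(n+\Delta_0)^2}{\alpha\sigma s},\qquad s\geqslant1.$$

*Proof.* Put $c=\alpha\sigma/\{2(n+\Delta_0)^2\}$. Since $z/(n+z)$ is increasing and $\Delta_k\leqslant\Delta_0$, inequalities (4) and (5) give $\Delta_k-\Delta_{k+1}\geqslant c\Delta_k^2\geqslant c\Delta_k\Delta_{k+1}$. If $\Delta_s>0$, then $1/\Delta_{k+1}-1/\Delta_k\geqslant c$ for all $k<s$, and summing gives $1/\Delta_s\geqslant cs$. □

Theorem 1 and corollary 1 also hold if $t$ is chosen to maximize the likelihood over $[0,1]$, as in Wang's algorithm CN1O, since that choice gains at least as much as the Armijo step. They hold too for the fixed choice $t=\frac12$, which satisfies rule (2) by lemma 2. For step halving, $\sigma=\frac12$, lemma 2 says that the accepted step is always 1 or $\frac12$.

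## 5. Discussion

### 5.1. Comparison with earlier arguments

Table 1 lists what has been removed from the original proof. None of its auxiliary quantities $U$, $\lambda$, $\bar k$, $\varepsilon$ and $\tau$ is needed.

**Table 1.** Ingredients of the two proofs

| *Task* | *Wang (2007)* | *Section 4* |
|---|---|---|
| Bounding the curvature | A constant $U$, from upper and lower bounds on the densities over a level set | Not needed |
| Bounding the step length | A Taylor remainder uniform in $s$, a radius $\lambda$, two cases and a count $\bar k$ that depends on $\lambda$ and $U$ | One scalar inequality, valid for all $t\leqslant\frac12$ |
| Relating the gain to $d_s$ | A trial step towards a vertex, with length tuned to $\varepsilon=\tau/U$, inside a proof by contradiction | One substitution in inequality (3) |

A rate of order $1/s$ can also be extracted from Wang's inequality (26), but with a constant that depends on $U$ and $\bar k$. Inequality (4) involves only $n$, $\alpha$ and $\sigma$ besides $d_s$. His boundedness assumption is never invoked here. This simplifies the proof more than it widens the theorem, since $d_0<\infty$ already bounds each $f(x_i;\theta)$ as a function of $\theta$.

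Several ingredients are known. The first inequality of lemma 1 is Wang's inequality (20), and inequality (5) is classical (Lindsay, 1995). The bound $\log(1+z)\geqslant z-z^2$ is familiar from on-line learning (Cesa-Bianchi *et al.*, 2007). Passing from an interval of acceptable steps to a lower bound on the accepted step is the usual back-tracking argument (Boyd and Vandenberghe, 2004, chapter 9). Measuring the ratio vector of a vertex by its sum $n+d_s$ is the idea credited above to Khachiyan (1996) and Zhao and Freund (2023).

What appears to be new is the use of that sum in inequality (3), where it bounds the Newton step from below, and the observation that $u_i\geqslant-1$ makes every half step acceptable. The general self-concordant bound for the change in $l$ applies only while $t\|\mathbf u\|<1$, whereas lemma 2 places no restriction on $\|\mathbf u\|$.

### 5.2. Example

The global maximizer in step 1 cannot be dispensed with, even if the densities are bounded and an NPMLE exists. Take the sample space $\{1,2,3\}$, the observations $x_1=1$ and $x_2=2$, and $\Omega=\{0\}\cup[1,2)$. Let

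$$\bigl(f(1;\theta),f(2;\theta)\bigr)=\begin{cases}(1,1)/8,&\theta=0,\\ (1+3\theta,\,4-2\theta)/8,&1\leqslant\theta<2,\end{cases}$$

with the remaining probability at 3. Then $d(0;\delta_1)=-\frac54$, and $d(\theta;\delta_1)=(1-\theta)/4\leqslant0$ on $[1,2)$. By the argument for inequality (5), $\delta_1$ is an NPMLE.

Starting from $G_0=\delta_0$, the gradient function is 0 at $\theta=0$ and $3+\theta$ on $[1,2)$, so its only local maximizer is 0. A procedure that inspected only local maximizers would stop at once, although $l(\delta_1)-l(\delta_0)=\log 8$. The requirement in step 1 is therefore needed for the original theorem as well.

## References

Atwood, C. L. (1976) Convergent design sequences, for sufficiently regular optimality criteria. *Ann. Statist.*, **4**, 1124–1138.

Boyd, S. and Vandenberghe, L. (2004) *Convex Optimization*. Cambridge: Cambridge University Press.

Cesa-Bianchi, N., Mansour, Y. and Stoltz, G. (2007) Improved second-order bounds for prediction with expert advice. *Mach. Learn.*, **66**, 321–352.

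Fedorov, V. V. (1972) *Theory of Optimal Experiments*. New York: Academic Press.

Khachiyan, L. G. (1996) Rounding of polytopes in the real number model of computation. *Math. Ops Res.*, **21**, 307–320.

Lindsay, B. G. (1995) *Mixture Models: Theory, Geometry, and Applications*. Hayward: Institute of Mathematical Statistics.

Liu, D., Cevher, V. and Tran-Dinh, Q. (2022) A Newton Frank–Wolfe method for constrained self-concordant minimization. *J. Globl Optimizn*, **83**, 273–299.

Tran-Dinh, Q., Kyrillidis, A. and Cevher, V. (2015) Composite self-concordant minimization. *J. Mach. Learn. Res.*, **16**, 371–416.

Wang, H., Ibrahim, S. and Mazumder, R. (2021) Nonparametric finite mixture models with possible shape constraints: a cubic Newton approach. *Preprint* arXiv:2107.08535.

Wang, Y. (2007) On fast computation of the non-parametric maximum likelihood estimate of a mixing distribution. *J. R. Statist. Soc.* B, **69**, 185–198.

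Wynn, H. P. (1970) The sequential generation of D-optimum experimental designs. *Ann. Math. Statist.*, **41**, 1655–1664.

Zhao, R. and Freund, R. M. (2023) Analysis of the Frank–Wolfe method for convex composite optimization involving a logarithmically-homogeneous barrier. *Math. Progrmmng*, **199**, 123–163.
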